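# Near-gradient-descent complexity of the hybrid DY–CD–HS conjugate gradient method on definable functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hallal, Belloufi and Sellami proposed a convex combination of the Dai–Yuan, conjugate descent and Hestenes–Stiefel methods with Powell's restart. Their theorem gives $\liminf\|g_k\|=0$, without a rate, for a bounded level set, a Lipschitz gradient and a strong Wolfe parameter $\sigma<5/11$. We study the same method for every $\sigma<1$ and all convex weights. If the objective is bounded below, is definable in an o-minimal structure and has a Lipschitz gradient, then $\|g_k\|<\varepsilon$ is reached in $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ iterations, even when the level set is unbounded. If the level set is also bounded, $O(\varepsilon^{-1}\log^2(1/\varepsilon))$ iterations suffice. In general, neither exponent can be lowered. For a real analytic objective with a bounded level set, $\min_{j\le k}\|g_j\|=o(1/k)$. For convergence alone, continuous differentiability and a bounded level set are enough.

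**Mathematics Subject Classification.** 65K05, 90C26, 90C60, 03C64.

**Keywords.** Hybrid conjugate gradient method, Powell restart, strong Wolfe line search, o-minimal structure, iteration complexity.

## 1. Introduction

We are concerned with the problem

$$\min\{f(x):x\in\mathbb R^n\},\tag{1}$$

where $f$ is continuously differentiable. Write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. A conjugate gradient (CG) method takes the steps

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_ks_k.\tag{2}$$

The coefficients of Dai and Yuan [5], of conjugate descent [9] and of Hestenes and Stiefel [12] are

$$\beta_k^{DY}=\frac{\|g_{k+1}\|^2}{s_k^Ty_k},\qquad \beta_k^{CD}=\frac{\|g_{k+1}\|^2}{-s_k^Tg_k},\qquad \beta_k^{HS}=\frac{g_{k+1}^Ty_k}{s_k^Ty_k}.$$

Andrei [2] combined HS with DY. Hallal, Belloufi and Sellami [11] combined all three and used the restart test of Powell [17]. Their main result [11, Theorem 4.2] is that $\liminf\|g_k\|=0$. Its standing assumptions are a bounded level set, a Lipschitz gradient and strong Wolfe steps with $\sigma<5/11$.

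The closest general theory is due to Gilbert and Nocedal [10]. It treats nonnegative coefficients of Polak–Ribière or HS type, requires a bounded level set and gives no rate. The pure DY method does not need boundedness [5], but Dai et al. [4] showed that Polak–Ribière-type methods do. Li, Ni and Zhang [15] removed the Lipschitz assumption for a modified coefficient. Chan–Renous-Legoubin and Royer [3] obtained nonconvex complexity bounds by changing the restart test so that it controls the search direction directly. Das Gupta et al. [6] obtained rates for classical methods on strongly convex functions with exact line searches.

More is known for gradient methods on analytic and definable functions. Absil, Mahony and Andrews [1] treat Wolfe steps under an angle condition, which keeps $d_k$ away from orthogonality to $g_k$. Josz [13] proves $\min_{j\le k}\|g_j\|=o(1/k)$ for the gradient method with suitable stepsizes, when $f$ is definable, its gradient is locally Lipschitz and its gradient trajectories are bounded. Powell's test enforces no angle condition, so these arguments do not apply to the hybrid method.

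This paper supplies a substitute for the angle condition. Suppose that $f$ is definable and bounded below, with a Lipschitz gradient. We show that, while $\|g_k\|\ge\varepsilon$, every block of order $\log(1/\varepsilon)$ iterations lowers $f$ by at least a constant times $\varepsilon^2/\log(1/\varepsilon)$ (Theorem 4.6). The method therefore satisfies the standard complexity bounds of gradient descent up to a squared logarithm (Theorem 4.7). The main tool is a geometric statement about polygons along which a definable vector field keeps changing direction (Proposition 4.5).

Section 2 states the method. Section 3 proves sufficient descent for all $\sigma<1$. Section 4 contains the convergence and complexity results. Section 5 gives examples on the exponents and the hypotheses, and Section 6 concludes.

## 2. The hybrid conjugate gradient method

The coefficient is

$$\beta_k=\lambda_k\beta_k^{DY}+\theta_k\beta_k^{CD}+(1-\lambda_k-\theta_k)\beta_k^{HS},\qquad \lambda_k,\theta_k\ge0,\quad\lambda_k+\theta_k\le1.\tag{3}$$

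In [11], $\theta_k$ is free and $\lambda_k$ is computed from a conjugacy condition and then truncated. Here any weights satisfying (3) are allowed.

For fixed $0<\delta\le\sigma<1$, the stepsize $\alpha_k>0$ satisfies the strong Wolfe conditions

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le-\sigma g_k^Td_k.\tag{4}$$

Such a stepsize exists along every descent direction when $f$ is bounded below.

**Algorithm 1**

- **Step 1.** Choose $x_0$. Set $d_0=-g_0$ and $k=0$.
- **Step 2.** Stop if $g_k=0$.
- **Step 3.** Take any $\alpha_k$ satisfying (4), and set $x_{k+1}=x_k+\alpha_kd_k$.
- **Step 4.** If
$$|g_{k+1}^Tg_k|\ge0.2\|g_{k+1}\|^2,\tag{5}$$
restart with $d_{k+1}=-g_{k+1}$. Otherwise compute $d_{k+1}$ from (2) and (3).
- **Step 5.** Increase $k$ by one and return to Step 2.

We assume that $g_k\ne0$ for all $k$, and put

$$N(\varepsilon)=\inf\{k:\|g_k\|<\varepsilon\}.$$

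## 3. The sufficient descent property

Set

$$u_k=\frac{d_k}{\|d_k\|},\qquad \ell_k=\|s_k\|,\qquad p_k=-g_k^Tu_k,\qquad c=\min\{1-\sigma,\tfrac23\}.$$

When $p_k>0$, conditions (4) give

$$f(x_k)-f(x_{k+1})\ge\delta p_k\ell_k,\qquad \|y_k\|\ge(1-\sigma)p_k.\tag{6}$$

**Theorem 3.1.** *For every $\sigma<1$ and all weights in (3), Algorithm 1 satisfies*

$$g_k^Td_k\le-\frac{c}{1+c}\|g_k\|^2,\qquad k\ge0.$$

*Proof.* The claim is clear for $k=0$ and after a restart. Suppose that it holds at $k$ and that (5) fails. Then

$$\tau_k=\frac{g_{k+1}^Tu_k}{p_k}\in[-\sigma,\sigma],\qquad b_k=\frac{g_{k+1}^Ty_k}{\|g_{k+1}\|^2}\in(0.8,1.2).$$

Substitution in (2) and (3) gives

$$d_{k+1}=-g_{k+1}+\eta_k\frac{\|g_{k+1}\|^2}{p_k}u_k,\qquad \eta_k=\theta_k+\frac{\lambda_k+(1-\lambda_k-\theta_k)b_k}{1+\tau_k}.\tag{7}$$

Thus $\eta_k$ is a convex combination of $1$, $1/(1+\tau_k)$ and $b_k/(1+\tau_k)$. In particular, $\eta_k\ge0.4$. The number $a_k=1/\eta_k-\tau_k$ lies between the smallest and the largest of

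$$1-\tau_k,\qquad 1,\qquad \frac{1+\tau_k}{b_k}-\tau_k.$$

The last of these lies between $(5-\tau_k)/6$ and $(5+\tau_k)/4$. Hence $c\le a_k\le2$, and

$$-\frac{g_{k+1}^Td_{k+1}}{\|g_{k+1}\|^2}=1-\eta_k\tau_k=\frac{a_k}{a_k+\tau_k}\ge\frac c{1+c}.\qquad\square$$

We shall use the inequality $\big\|a/\|a\|-b/\|b\|\big\|\le2\|a-b\|/\|a\|$ for nonzero vectors $a,b$.

**Lemma 3.2.** *Suppose that (5) fails. Then $\|y_k\|>0.8\|g_{k+1}\|$. If also $p_k\le\|g_{k+1}\|/10$, then*

$$\|u_{k+1}-u_k\|\le\frac{5p_k}{\|g_{k+1}\|},\qquad \frac c2\,p_k\le p_{k+1}\le3p_k.\tag{8}$$

*Proof.* The first claim follows from $b_k>0.8$. By (7), $d_{k+1}$ is a positive multiple of $u_k+e$, where

$$e=-\frac{p_kg_{k+1}}{\eta_k\|g_{k+1}\|^2},\qquad \|e\|\le\frac{2.5p_k}{\|g_{k+1}\|}\le\frac14.$$

Therefore $\|u_{k+1}-u_k\|\le2\|e\|$ and $p_{k+1}=a_kp_k/\|u_k+e\|$. Since $c\le a_k\le2$, this proves (8). $\square$

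## 4. The convergence analysis

Let $\mathcal H=\{x:f(x)\le f(x_0)\}$ and $\Delta=f(x_0)-\inf f$. Each result specifies which of the following assumptions it uses.

**H1.** The set $\mathcal H$ is bounded.

**H2.** The function $f$ is bounded below. For some $R>0$, an open set $\mathcal V$ contains all points within distance $R$ of $\mathcal H$, the gradient is uniformly continuous on $\mathcal V$, and $f|_{\mathcal V}$ is definable in an o-minimal structure on the real field.

**H3.** Assumption H2 holds, and $\nabla f$ is $L$-Lipschitz on $\mathcal V$.

We refer to [7, 8] for o-minimal structures. Semialgebraic functions, the exponential, the logarithm, and restrictions to balls of functions analytic on $\mathbb R^n$ are all definable in one such structure. Thus H3 holds for the logistic regression loss, even when it has no minimizer. It also holds for every real analytic $f$ satisfying H1, with $\mathcal V$ a large ball.

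Under H1 or H2, the number $G=\sup_{\mathcal H}\|\nabla f\|$ is finite. For H1 this follows from compactness. For H2, choose $0<r\le R$ so that the gradient changes by at most $1$ over distances at most $r$ in $\mathcal V$. A step of length $r$ along $-\nabla f(x)$ shows that $r(\|\nabla f(x)\|-1)\le\Delta$ for $x\in\mathcal H$.

Under H3 we enlarge $L$, if necessary, so that $L\ge G/R$. No enlargement is needed when $\mathcal V=\mathbb R^n$, since $R$ is then arbitrary. The step $-\nabla f(x)/L$ stays in $\mathcal V$ and gives

$$\|\nabla f(x)\|^2\le2L\,(f(x)-\inf f),\qquad x\in\mathcal H.\tag{9}$$

Put $\gamma=(1-\sigma)/20$. Call $\rho>0$ *admissible for* $\varepsilon>0$ if

$$x\in\mathcal H,\quad\|x'-x\|\le3\rho\quad\Longrightarrow\quad x'\in\mathcal V,\quad\|\nabla f(x')-\nabla f(x)\|\le\gamma\varepsilon.\tag{10}$$

When only H1 is assumed, read $\mathcal V=\mathbb R^n$ in (10). An admissible $\rho$ exists under H1 or H2. Under H3, $\rho=\gamma\varepsilon/(3L)$ is admissible for $\varepsilon\le G$.

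Given such $\varepsilon$ and $\rho$, call step $k$ *slow* if $\|g_k\|\ge\varepsilon$ and $p_k\ell_k\le\varepsilon\rho/10$.

**Lemma 4.1.** *If steps $k$ and $k+1$ are slow, then (5) fails, $\ell_k>3\rho$, and (8) holds.*

*Proof.* A slow step $j$ has $p_j<\varepsilon/10$. Otherwise (6) would give $\|y_j\|>\gamma\varepsilon$, so that $\ell_j>3\rho$ and $p_j\ell_j>3\varepsilon\rho/10$.

In particular $p_{k+1}<\|g_{k+1}\|$, which excludes a restart, and $p_k<\|g_{k+1}\|/10$. Lemma 3.2 gives (8) and $\|y_k\|>0.8\varepsilon$. By (10), $\ell_k>3\rho$. $\square$

### 4.1. Changes of the gradient direction along polygons

Assume H2 in this subsection. We use three standard facts [7, 8].

- **(O1)** A set or map described by a first-order formula in definable data is definable. This includes derivatives and finite infima.
- **(O2)** *Definable choice.* A definable set $E\subset\mathbb R^a\times\mathbb R^b$ contains the graph of a definable map whose domain is the projection of $E$ to $\mathbb R^a$.
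- **(O3)** *Uniform monotonicity.* For a definable family of maps $\phi_z:A_z\subset\mathbb R\to\mathbb R^b$, there is an integer $P$, independent of $z$, such that $A_z$ splits into at most $P$ points and open intervals. On each interval, every coordinate of $\phi_z$ is $C^1$ and monotone, possibly constant.

Let $\nu=\nabla f/\|\nabla f\|$ on $\mathcal U=\{x\in\mathcal V:\nabla f(x)\ne0\}$. Call a pair of points a *$\rho$-turn* if the closed balls $B,B'$ of radius $\rho$ about them lie in $\mathcal U$ and

$$\|\nu(x)-\nu(x')\|\ge\tfrac13\qquad\text{for all }x\in B,\ x'\in B'.$$

This condition is symmetric in the two points, and is definable in the points and $\rho$. All constants in this subsection depend only on the map $\nu$.

**Lemma 4.2.** *There is an integer $M$ with the following property. Fix a unit vector $u$, a point $h^\circ$ and $\rho>0$. Consider intervals $[t',t'']$ with disjoint interiors. Suppose that for each interval there is an $h$ with $\|h-h^\circ\|\le\rho$ such that $(t'u+h,\,t''u+h)$ is a $\rho$-turn. Then there are fewer than $M$ intervals.*

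*Proof.* The map $t\mapsto\nu(tu+h^\circ)$ is defined at both ends of each interval, and its two values there differ by at least $1/3$. Apply (O3) to this map, with parameters $u,h^\circ$.

At most $4P$ of the intervals contain an endpoint of a piece, where a singleton counts as its own endpoint. Every other interval lies in one piece. The total variation on a piece is at most $2n$, so a piece contains at most $6n$ intervals. Take $M=4P+6nP+1$. $\square$

For fixed $u$ and $\rho$, call $(t,h,r)$ a *mark* if some interval $[t',t'']$ of length at most $r$ contains $t$ and makes $(t'u+h,\,t''u+h)$ a $\rho$-turn. Necessarily $r>0$. The next lemma allows the turns to lie far from a common line.

**Lemma 4.3.** *There are an integer $N_1\ge3$ and a constant $C_1\ge1$ with the following property. Fix $u$, $\rho$, a point $h^*$ and an integer $w\ge1$, and put*

$$\omega(h)=1+\|h-h^*\|/\rho.$$

*Let $(t_i,h_i,r_i)$, $1\le i\le N_1$, be marks with $t_1<\dots<t_{N_1}$ and $\omega(h_i)\le2^w$. Then, for some $1<i<N_1$,*

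$$\min\{t_i-t_{i-1},\ t_{i+1}-t_i\}\le C_1w\,r_i\,\omega(h_i).\tag{11}$$

*Proof.* For a real parameter $Q$, define

$$S(t)=\inf\{r\,\omega(h):(t,h,r)\text{ is a mark and }\omega(h)\le Q\}$$

wherever the set is nonempty. This is a definable family with parameters $u,\rho,h^*,Q$. Let $P$ be its bound in (O3), and take $N_1=2P+1$.

Now set $Q=2^w$. Three consecutive points $t_{i-1},t_i,t_{i+1}$ lie in one interval on which $S$ is monotone. On one of the two gaps between them, which we call $I$, we therefore have

$$S(t)\le S(t_i)<s:=2r_i\omega(h_i).$$

By (O2), wherever $S(t)<s$ we can select a mark $(t,h(t),r(t))$ with $\omega(h(t))\le Q$ and $r(t)\omega(h(t))<s$. The selection is definable jointly in $t$ and the parameters $u,\rho,h^*,Q,s$. By (O3), $I$ splits into at most $P'$ pieces on which $\omega(h(t))$ and all coordinates of $h(t)$ are monotone. The number $P'$ does not depend on the parameters.

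Split each piece into at most $w+1$ intervals according to

$$2^j\le\omega(h(t))<2^{j+1},\qquad 0\le j\le w.$$

On such an interval $r(t)<s2^{-j}$, and each coordinate of $h(t)$ varies by at most $2^{j+2}\rho$. Subdivide according to the integer parts of the coordinates of $\sqrt n\,h(t)/\rho$. This gives at most $6n^{3/2}2^j$ subintervals, on each of which the range of $h$ has diameter at most $\rho$.

Each subinterval has length at most $3Ms2^{-j}$. Otherwise it would contain $M$ points spaced $3s2^{-j}$ apart. The intervals of their marks would be disjoint, contrary to Lemma 4.2.

Adding the lengths gives $|I|\le18n^{3/2}MP'(w+1)s$, which proves (11). $\square$

We also need an elementary selection lemma of Erdős–Szekeres type.

**Lemma 4.4.** *Let $q,K$ be positive integers. A finite real sequence with at least $(K+1)4^q$ terms has a monotone subsequence of $q$ terms such that:*

1. *every term lying between two successive selected terms is at most both of them;*
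2. *every selected term is the maximum of a block of at least $K$ consecutive terms.*

*Proof.* Start with the whole sequence as the current block. Choose a largest term of the block, remove it, and keep the longer of the two remaining blocks. Do this $2q-1$ times. A block of length at least $2^j(K+1)-1$ leaves one of length at least $2^{j-1}(K+1)-1$, so every block has at least $K$ terms.

By symmetry, assume that the right block is kept at least $q$ times. Select the terms removed on the first $q$ of these occasions. Their positions increase and their values do not increase. Each of them after the first is the maximum of a block that begins immediately after the previous selected term. Both properties follow. $\square$

The next proposition concerns a polygon with many sides, each of which ends in a turn. It says that the bends cannot all be small compared with the reciprocal lengths of the adjacent turns.

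**Proposition 4.5.** *There are an integer $m$ and a constant $C_2\ge m$ with the following property. Let*

$$z_i=z_{i-1}+T_iv_i,\qquad\|v_i\|=1,\qquad1\le i\le m.$$

*Let $\rho>0$, $0<r_i\le T_i$ and $0<\kappa_i\le1/m$, and let $w\ge1$ be an integer. Assume that*

- *(a) $(z_i-r_iv_i,\ z_i)$ is a $2\rho$-turn for every $i$;*
- *(b) $\|v_{i+1}-v_i\|\le\kappa_i$ for $i<m$;*
- *(c) $1+m\,(\max_i\kappa_i)\sum_iT_i/\rho\le2^w$.*

*Then $\kappa_ir_i>\rho/(C_2w)$ for some $i$.*

*Proof.* Set

$$q=(M+1)4^{N_1},\qquad m=2\cdot4^{q+1},\qquad C_2=4m(M+q)C_1,\qquad\zeta=\frac1{C_2w}.$$

Suppose that $\kappa_ir_i\le\zeta\rho$ for every $i$. We construct marks that violate Lemma 4.3.

*Step 1: choice of $u$.* Apply Lemma 4.4 with $K=1$ to $(\kappa_i)$, obtaining $q+1$ indices $i_0<\dots<i_q$. Write $\bar\kappa_a=\kappa_{i_a}$ and $\bar r_a=r_{i_a}$. Take $u=v_{i_q}$ if $(\bar\kappa_a)$ is nonincreasing, and $u=v_{i_0}$ otherwise. In both cases, summing (b) and using property 1 of Lemma 4.4 gives

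$$\|v_{i_a}-u\|\le m\bar\kappa_a,\qquad \|v_i-u\|\le m\min\{\bar\kappa_{a-1},\bar\kappa_a\}\quad(i_{a-1}<i\le i_a).\tag{12}$$

In particular $v_i^Tu\ge1/2$ for $i_0\le i\le i_q$.

Decompose $z_{i_a}=t_au+h_a$ with $h_a\perp u$. For $1\le a\le q$, put

$$D_a=t_a-t_{a-1}>0,\qquad E_a=\|h_a-h_{a-1}\|.$$

The component of $v_i$ orthogonal to $u$ has norm at most $\|v_i-u\|$. Hence (12) and (c) give

$$E_a\le2m\min\{\bar\kappa_{a-1},\bar\kappa_a\}D_a,\qquad 1+\|h_a-h_b\|/\rho\le2^w\quad\text{for all }a,b.\tag{13}$$

The intervals $J_a=[t_a-\bar r_av_{i_a}^Tu,\ t_a]$ have disjoint interiors, because $r_i\le T_i$. The point $(t_a-\bar r_av_{i_a}^Tu)u+h_a$ is within distance $m\bar\kappa_a\bar r_a\le\rho$ of $z_{i_a}-\bar r_av_{i_a}$. By (a), the endpoints of $J_a$ therefore give a $\rho$-turn on the line $\mathbb Ru+h_a$. So $(t_a,h_a,\bar r_a)$ is a mark.

The bounds (13), the disjointness and the turn and mark properties are preserved if we change the signs of $u$ and of the coordinate $t$ and reverse the numbering. Only these facts are used below, so we may assume $\bar\kappa_0\ge\dots\ge\bar\kappa_q$. Then (13) gives

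$$\bar r_aE_b\le2m\zeta\rho\,D_b,\qquad1\le a\le b\le q.\tag{14}$$

*Step 2: choice of $h^*$.* By Lemma 4.2, any $M$ consecutive numbers $E_a$ have sum greater than $\rho$. Apply Lemma 4.4 with $K=M$ to $E_1,\dots,E_q$. We obtain indices $a_1<\dots<a_{N_1}$, and property 2 shows that $E_{a_e}>\rho/M$ for every $e$.

Take $h^*=h_{a_{N_1}}$ if $(E_{a_e})$ is nonincreasing, and $h^*=h_{a_1}$ otherwise. Fix $1<e<N_1$. By property 1, each increment $E_a$ between $h_{a_e}$ and $h^*$ is at most $\min\{E_{a_e},E_{a_{e+1}}\}$. Therefore

$$\omega(h_{a_e})\le\frac{M+q}{\rho}\min\{E_{a_e},E_{a_{e+1}}\}.$$

*Step 3: contradiction.* Use (14) with $a=a_e$, first for $b=a_e$ and then for $b=a_{e+1}$. This gives

$$\begin{aligned}
C_1w\,\bar r_{a_e}\omega(h_{a_e})&\le2m(M+q)C_1w\zeta\,\min\{D_{a_e},D_{a_{e+1}}\}\\
&\le\tfrac12\min\{t_{a_e}-t_{a_{e-1}},\ t_{a_{e+1}}-t_{a_e}\}
\end{aligned}$$

for every $1<e<N_1$. By (13), all the selected marks satisfy $\omega(h_{a_e})\le2^w$. This contradicts Lemma 4.3. $\square$

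### 4.2. Decrease over a block of iterations

**Theorem 4.6.** *Assume H2, and let $m$ be as in Proposition 4.5. There is a constant $C_0$, depending only on $f|_{\mathcal V}$, $\delta$ and $\sigma$, with the following property. Let $0<\varepsilon\le\Gamma$, let $\rho$ be admissible for $\varepsilon$, and put*

$$W=W(\varepsilon,\Gamma)=1+m\big(1+\lfloor\log_4(\Gamma/\varepsilon)\rfloor\big).$$

*If $\varepsilon\le\|g_j\|\le\Gamma$ for $k\le j<k+W$, then*

$$f(x_k)-f(x_{k+W})\ge\frac{\varepsilon\rho}{C_0W}.\tag{15}$$

*Proof.* Put $B=2/c\ge3$ and $C_3=\lceil\log_2((1+m)B)\rceil$. Let

$$w=C_3W,\qquad\xi=\frac1{20C_2w}.$$

By (6), it suffices to find a step of the block with $p_j\ell_j>\xi\varepsilon\rho$. Then (15) holds with $C_0=20C_2C_3/\delta$.

Suppose instead that

$$p_j\ell_j\le\xi\varepsilon\rho,\qquad k\le j<k+W.\tag{16}$$

All these steps are slow, so Lemma 4.1 applies for $k\le j\le k+W-2$. Call such a step *rising* if $\|g_{j+1}\|>4\|g_j\|$, and *turning* otherwise.

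At a turning step, the failure of (5) gives $\nu(x_j)^T\nu(x_{j+1})<0.8$. Thus $\|\nu(x_j)-\nu(x_{j+1})\|>0.6$. By (10), the gradient is nonzero within distance $3\rho$ of either point, and $\nu$ changes there by at most $2\gamma<0.1$. Hence $(x_j,x_{j+1})$ is a $3\rho$-turn.

There cannot be $1+\lfloor\log_4(\Gamma/\varepsilon)\rfloor$ consecutive rising steps. So there are at least $m$ turning steps. Let $j_1<\dots<j_m$ be the first $m$ of them, and put $j_0=k-1$.

Suppose that $k\le j<j'\le j_m$ and that all steps strictly between $j$ and $j'$ are rising. Then (8) gives

$$\|u_{j'}-u_j\|\le\sum_{l=j}^{j'-1}\frac{5p_l}{\|g_{l+1}\|}\le\frac{5p_j}{\varepsilon}\sum_{l\ge j}\Big(\frac34\Big)^{l-j}=\frac{20p_j}{\varepsilon}.\tag{17}$$

Define a polygon by $z_0=x_k$ and

$$v_i=u_{j_i},\qquad T_i=\sum_{j_{i-1}<j\le j_i}\ell_j,\qquad r_i=\ell_{j_i},\qquad\kappa_i=\frac{20p_{j_i}}{\varepsilon}.$$

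By (16),

$$\kappa_ir_i\le20\xi\rho=\frac{\rho}{C_2w}.\tag{18}$$

Since $r_i>3\rho$ and $C_2\ge m$, we also have $\kappa_i\le1/m$. We now check the three hypotheses of Proposition 4.5.

By (16) and (17),

$$\|z_i-x_{j_i+1}\|\le\sum_{j=k}^{j_i}\frac{20p_j\ell_j}{\varepsilon}\le20W\xi\rho\le\rho.$$

The points $z_i-r_iv_i$ and $x_{j_i}$ differ by the same vector. This proves (a).

Hypothesis (b) is a case of (17).

By (8), the ratio of any two numbers $p_j$ in the block is at most $B^W$. Hence $\kappa_i\ell_j\le20B^W\xi\rho$ for all $i$ and all steps $j$ of the block. It follows that

$$1+m\,(\max_i\kappa_i)\sum_iT_i/\rho\le1+mB^W\le2^w,$$

which is (c).

Proposition 4.5 now contradicts (18). $\square$

### 4.3. The main theorem

One part of the theorem uses the Łojasiewicz inequality in the form

$$\operatorname{dist}(f(x),\Sigma)^{\vartheta}\le A\|\nabla f(x)\|,\qquad x\in\mathcal H,\tag{19}$$

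where $\Sigma\subset\mathbb R$ is finite, $A>0$ and $1/2<\vartheta<1$. If $f$ is real analytic and H1 holds, then (19) follows from the local inequality [16] by a finite covering of $\mathcal H$.

**Theorem 4.7.** *Consider Algorithm 1 with $0<\delta\le\sigma<1$, any weights satisfying (3) and any steps satisfying (4).*

*(i) If H1 or H2 holds, then $\liminf_{k\to\infty}\|g_k\|=0$.*

*(ii) If H2 holds, $0<\varepsilon\le G$ and $\rho$ is admissible for $\varepsilon$, then*

$$N(\varepsilon)\le C\Big(1+\frac{\Delta}{\varepsilon\rho}\Big)\log^2\frac{2G}{\varepsilon}.$$

*In particular, under H3,*

$$N(\varepsilon)\le C\Big(1+\frac{L\Delta}{\varepsilon^2}\Big)\log^2\frac{2G}{\varepsilon},\qquad G\le\sqrt{2L\Delta}.$$

*Here $C$ depends only on $f|_{\mathcal V}$, $\delta$ and $\sigma$.*

*(iii) If H1 and H3 hold, then $N(\varepsilon)=O(\varepsilon^{-1}\log^2(1/\varepsilon))$.*

*(iv) If H3 and (19) hold, then $N(\varepsilon)=O(\varepsilon^{-(2-1/\vartheta)}\log^2(1/\varepsilon))$. In particular, $\min_{j\le k}\|g_j\|=o(1/k)$ for every real analytic $f$ satisfying H1.*

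*(v) If H3 holds and $\|\nabla f\|^2\ge2\mu(f-\inf f)$ on $\mathcal H$ for some $\mu>0$, then $f(x_k)-\inf f$ and $\|g_k\|$ tend to zero R-linearly.*

*Proof.* (i) Under H2 this follows from (ii). Under H1 we adapt the argument of Gilbert and Nocedal [10].

Suppose that $\|g_k\|\ge\varepsilon>0$ for all $k$, and take an admissible $\rho$. By (6), $\sum p_k\ell_k<\infty$, so all sufficiently late steps are slow. Lemma 4.1 gives $\ell_k>3\rho$ for these steps, and hence $\sum p_k<\infty$. By (8), $u_k$ converges to a unit vector $u$. Then $u^Ts_k\ge\rho$ for all large $k$, contrary to H1.

(ii) Let $W=W(\varepsilon,G)$, and divide the indices below $N(\varepsilon)$ into consecutive blocks of length $W$. By (15), there are at most $C_0W\Delta/(\varepsilon\rho)$ complete blocks. Thus

$$N(\varepsilon)\le W\Big(1+\frac{C_0W\Delta}{\varepsilon\rho}\Big).$$

This is the first bound. For the second, take $\rho=\gamma\varepsilon/(3L)$ and use (9).

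(iii) and (iv). Consider the sets of near-critical values

$$Z(s)=\{f(x):x\in\mathcal H,\ \|\nabla f(x)\|\le s\}.$$

They form a definable family, so each has at most $P$ components, with $P$ independent of $s$. We claim that their measures satisfy

$$|Z(s)|\le A's^a,\tag{20}$$

with $a=1$ in case (iii) and $a=1/\vartheta$ in case (iv).

The second case is immediate from (19). The first is a standard quantitative Sard estimate (compare [14, 18]), whose proof is short. By (O2), choose $x(v)\in\mathcal H$, definably in $(s,v)$, with $f(x(v))=v$ and $\|\nabla f(x(v))\|\le s$. By (O3), $Z(s)$ splits into a bounded number of points and intervals on which $x(v)$ is $C^1$ with monotone coordinates. Each of these arcs has length at most $n\operatorname{diam}\mathcal H$. Differentiating $f(x(v))=v$ gives $1\le s\|x'(v)\|$, and integration proves (20).

Use the complete blocks from (ii). Say that a block has *type* $s\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}$ if its smallest gradient norm lies in $[s,2s)$. Only $O(W)$ types occur. Since $W(s,G)\le W$, Theorem 4.6 shows that $f$ falls by at least $c_1s^2/W$ over a block of type $s$, where $c_1=\gamma/(3LC_0)$.

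Each block of type $s$ contains an iterate whose value lies in $Z(2s)$. Taking every second block of this type gives values separated by at least $c_1s^2/W$. The number of blocks of type $s$ is therefore at most

$$2\Big(P+\frac{W|Z(2s)|}{c_1s^2}\Big)=O(1+Ws^{a-2}).$$

Since $a<2$, summing over the types gives $O(W\varepsilon^{a-2})$ blocks as $\varepsilon\to0$. Hence $N(\varepsilon)=O(W^2\varepsilon^{a-2})$, as claimed.

For analytic $f$ satisfying H1, it follows that $N(\varepsilon)=O(\varepsilon^{-b})$ for some $0<b<1$. Thus $\min_{j\le k}\|g_j\|=O(k^{-1/b})=o(1/k)$.

(v) Put $e_k=f(x_k)-\inf f$. Fix $k$, and take $\varepsilon=\sqrt{\mu e_k}$ and $\Gamma=\sqrt{2Le_k}$. Then $\varepsilon\le\|g_k\|\le\Gamma$, and $W=W(\varepsilon,\Gamma)$ does not depend on $k$.

If $e_{k+W}>e_k/2$, the hypothesis and (9) give $\varepsilon\le\|g_j\|\le\Gamma$ throughout the block, so Theorem 4.6 applies. In either case,

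$$e_{k+W}\le\max\Big\{\frac12,\ 1-\frac{c_1\mu}{W}\Big\}e_k.$$

Since $(e_k)$ decreases, it converges R-linearly to zero. By (9), so does $\|g_k\|$. $\square$

Part (i) contains [11, Theorem 4.2], under the standing assumptions of that paper. It needs neither Lipschitz continuity nor $\sigma<5/11$.

**Remark 4.8.** If $(f,\mathcal V)$ ranges over a definable family, the parameters of the family can be added to those in Lemmas 4.2 and 4.3. The constant $C$ in (ii) is then uniform over the family. For example, when $f$ is a polynomial and $\mathcal V$ is a ball, $C$ depends only on $n$, the degree, $\delta$ and $\sigma$.

## 5. The sharpness of the results

The first example shows that the powers of $\varepsilon$ in Theorem 4.7 cannot be lowered in general.

**Example 5.1.** Let $\sigma\ge1/3$ and $\delta\le1/2$. Take $f(t,z)=\psi(t)+z^2/2$ with one of the following choices.

- (a) For a rational $b>0$, let $\psi(t)=t^{-b}/b$ for $t\ge1$, continued by its tangent line for $t\le1$. Take $t_0$ large.
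- (b) For an integer $j\ge2$, let $\psi(t)=t^{2j}/(2j)$. Take $t_0<0$ close to zero.

Both functions satisfy H3. The second also satisfies H1, and (19) with $\vartheta=1-1/(2j)$.

On $[t_0,\infty)$ in case (a), and on $[t_0,0)$ in case (b), the function $\chi=-\psi'$ is positive and decreasing, and $\chi(t+2\chi(t))\ge\frac34\chi(t)$. Start with $z_0=\chi(t_0)/\sqrt2$.

Suppose that $d_k=-g_k$ and $z_k^2=\chi(t_k)^2/2$. The intermediate value theorem gives $q\in[3/4,1]$ with

$$\chi\big(t_k+(1+q)\chi(t_k)\big)=q\chi(t_k).$$

Take $\alpha_k=1+q$. Then $z_{k+1}=-qz_k$, so $z_{k+1}^2=\chi(t_{k+1})^2/2$. Moreover,

$$\|g_{k+1}\|=q\|g_k\|,\qquad g_{k+1}^Tg_k=\frac q3\|g_k\|^2,\qquad f(x_k)-f(x_{k+1})\ge q\alpha_k\chi(t_k)^2\ge\frac{\alpha_k}2\|g_k\|^2.$$

Thus (4) and (5) hold, and the construction continues.

Since $0<t_{k+1}-t_k\le2\chi(t_k)$, we have $t_k^{2+b}=O(k)$ in case (a) and $|t_k|^{2-2j}=O(k)$ in case (b). As $\|g_k\|\ge\chi(t_k)$, we obtain, respectively,

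$$N(\varepsilon)=\Omega\big(\varepsilon^{-(2+b)/(1+b)}\big),\qquad N(\varepsilon)=\Omega\big(\varepsilon^{-(2j-2)/(2j-1)}\big).$$

The first exponent tends to $2$ as $b\to0$. The second equals $2-1/\vartheta$ and tends to $1$ as $j\to\infty$.

The next two examples show that neither definability nor uniform continuity can be deleted from H2. Both use $g_{k+1}^Ts_k=0$ and $\lambda_k=0$. For such steps, the truncated rule [11, (21)] also gives $\lambda_k=0$.

**Example 5.2 (definability).** This example is in the spirit of the one in [4] for Polak–Ribière-type methods. Fix $\theta_k=\theta\in[0,1)$, for instance the value $0.25$ used in [11], and put $b=\theta+1.1(1-\theta)>1$.

In $\mathbb R^3$, choose orthonormal vectors $g_0,g_1$, and set $d_0=-g_0$ and $d_1=-g_1+d_0$. For $k\ge1$, choose a unit vector $g_{k+1}\perp d_k$ with $g_{k+1}^Tg_k=-0.1$, and set $d_{k+1}=-g_{k+1}+bd_k$. This is possible because $g_k^Td_k=-1$ and $\|d_k\|^2\ge2$, so the projection of $g_k$ onto the plane $d_k^\perp$ has norm at least $1/\sqrt2$. These directions satisfy (7), and (5) never holds.

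The norms $\|d_k\|$ grow geometrically. Hence $p_k=1/\|d_k\|$ is summable, and $u_k$ converges because $\|u_{k+1}-u_k\|\le2p_k$. Choose $\ell_k\in[1,2]$ so that the points $x_{k+1}=x_k+\ell_ku_k$ and $x_0$ are all distinct. Since $u_k$ converges, their mutual distances exceed some $2r>0$.

Let $\varphi$ be smooth, supported in the unit ball and equal to $1$ near the origin. Define

$$f(x)=\sum_k\varphi\Big(\frac{x-x_k}r\Big)\Big(\sum_{j\ge k}p_j\ell_j+g_k^T(x-x_k)\Big).$$

This function is smooth and bounded, with a globally Lipschitz gradient. It satisfies $\nabla f(x_k)=g_k$ and $f(x_k)-f(x_{k+1})=p_k\ell_k$. So (4) holds, but $\|g_k\|=1$ for every $k$.

**Example 5.3 (uniform continuity).** Let $\delta\le1/2$. We construct a nonnegative polynomial in two variables and a run of Algorithm 1 with $\|g_k\|\to\infty$. Put

$$K=6^{1/36},\qquad E=\frac{K^{39}+K}{K-1},\qquad A=19+\frac E2.$$

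Choose $b$ with $A(2+4b)=1$, and let

$$\Pi(v)=Av^2\big(1+b(v^2-1)\big)^2,\qquad F(t,z)=t^{-2}\Pi(t^{38}z).$$

Then $F$ is a nonnegative polynomial, $\Pi(\pm1)=A$ and $\Pi'(\pm1)=\pm1$. At the points $X_k=(t_k,(-1)^kt_k^{-38})$, where $t_k=K^kt_0$, we have

$$F(X_k)=At_k^{-2},\qquad g_k:=\nabla F(X_k)=\big(-Et_k^{-3},\ (-1)^kt_k^{36}\big).$$

For $s_k=X_{k+1}-X_k$, direct calculation gives

$$g_{k+1}^Ts_k=0,\qquad-g_k^Ts_k=E(K-1)(1+K^{-39})t_k^{-2}.$$

The ratio of $F(X_k)-F(X_{k+1})$ to $-g_k^Ts_k$ is at least $\frac37(K+1)/K^2>\frac12$. Thus (4) holds.

Put $u_k=s_k/\|s_k\|$, $p_k=-g_k^Tu_k$ and $d_k=(\|g_k\|^2/p_k)u_k$. The vectors $g_{k+1},u_k$ form an orthogonal basis of the plane. Hence the first equation in (7) holds with

$$\eta_k=\frac{p_k}{p_{k+1}}\,u_{k+1}^Tu_k.$$

As $t_k\to\infty$,

$$\eta_k\to K^3=6^{1/12}\in\big(1,\tfrac76\big),\qquad\frac{g_{k+1}^Tg_k}{\|g_{k+1}\|^2}\to-\frac16.$$

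For large $t_0$, therefore, (5) always fails and $1<\eta_k<b_k$. A suitable $\theta_k\in(0,1)$ then gives the second equation in (7).

It remains to arrange a steepest descent start. Let $x_0$ be the point of $[X_0,X_1]$ with $z=0$, and put $p=p_1/(u_1^Tu_0)$. Choose an affine function $l$ with $l(x_0)$ large and $\nabla(l^2)(x_0)=-pu_0$. Set

$$f=F+(t^{76}z^2-1)^2l^2.$$

The added term changes neither values nor gradients at the points $X_k$, and $\nabla f(x_0)=-pu_0$. The steepest descent step from $x_0$ to $X_1$ satisfies (4) when $l(x_0)$ is large enough. The gradients at its two ends are orthogonal, so there is no restart, and (7) gives the direction

$$-g_1+\frac{\|g_1\|^2}{p}u_0=d_1.$$

The run then follows $X_1,X_2,\dots$, and $\|g_k\|\to\infty$.

## 6. Conclusions

The hybrid DY–CD–HS method with Powell's restart generates sufficient descent directions for all convex weights and every $\sigma<1$. It satisfies $\liminf\|g_k\|=0$ for every continuously differentiable objective with a bounded level set. For definable objectives that are bounded below and have a Lipschitz gradient, boundedness is unnecessary, and the method satisfies the standard complexity bounds of gradient descent up to a squared logarithm.

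The constants produced by the proof are very large, so the bounds describe the dependence on $\varepsilon$ rather than practical iteration counts. We have not determined whether the logarithmic factors are necessary, and the results make no claim that the iterates themselves converge.
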